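# Lasry–Lions regularization and the shortening principle for light rays in Lipschitz spacetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Lorentzian Lasry–Lions regularization to spacetimes of dimension at least three whose metric is only locally Lipschitz. Suppose that the distributional Ricci curvature is locally bounded below in null directions, as it is under the null energy condition. We show that a chronological future and a disjoint chronological past can be separated by a hypersurface with log-Lipschitz normal, near any point of contact away from their sources. We also prove a local Monge–Mather shortening principle: away from their endpoints, the distance between two generators of an achronal set changes by at most a bounded factor. In particular, null maximizers do not branch.

If the spacetime is globally hyperbolic and the Ricci bound holds in all causal directions, then for any function $\varphi$ a function with log-Lipschitz differential can be inserted between the Lax–Oleinik evolutions $\hat T_sT_{t+s}\varphi$ and $T_t\varphi$, near the time-$t$ points of timelike calibrated curves. We give an application to optimal transport. A pp-wave with nonnegative Ricci tensor shows that the logarithm is optimal in both regularization theorems.

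## 1 Introduction

Lasry and Lions [LL] observed that a bounded function on a Hilbert space becomes $C^{1,1}$ if one applies the forward Lax–Oleinik semigroup $T_t$ and then, for a shorter time, the backward semigroup $\hat T_s$. Bernard [B1] carried this over to Tonelli Lagrangians. Metsch [Me] recently proved a version for smooth globally hyperbolic spacetimes, and applied it to Kantorovich potentials along a displacement interpolation.

These theorems have two main uses. They insert a regular function between a backward and a forward evolution, which is Ilmanen's lemma [I, B2]. They also show that the curves along which the two evolutions agree follow a Lipschitz vector field. Such curves therefore separate at a bounded rate, which is the Monge–Mather shortening principle ([Ma], [V, Chapter 8]).

The proofs in [B1, Me] use the Hamiltonian flow, and hence two derivatives of the metric. Thin shells, impulsive waves and matched solutions in general relativity have metrics that are only Lipschitz. In this class there is no geodesic flow, and maximizing geodesics can branch. On the other hand, such spacetimes often satisfy an energy condition. The goal of this paper is to show that a one-sided bound on the Ricci tensor replaces the missing derivative. Insertion survives with the loss of exactly one logarithm, and the shortening principle for light rays survives with no loss.

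### 1.1 Setting and results

A *Lipschitz spacetime* is a smooth connected manifold $M$ of dimension $n\ge3$ with a time-oriented, locally Lipschitz metric $g$ of signature $(-,+,\dots,+)$. We fix a smooth Riemannian metric $h$. The time separation is denoted by $\ell$, and a *maximizer* is a causal curve whose length equals the time separation of its endpoints.

For a locally Lipschitz vector field $X$, the distribution $\operatorname{Ric}(X,X)$ acts on compactly supported Lipschitz functions $\chi$ by

$$\int \chi\operatorname{Ric}(X,X)\,d\mathrm{vol}_g:=\int\Big(\operatorname{div}(\chi X)\operatorname{div}X-\operatorname{tr}\big(\nabla(\chi X)\circ\nabla X\big)\Big)\,d\mathrm{vol}_g. \tag{1.1}$$

For smooth $X$ this is the usual distributional Ricci curvature.

**Definition 1.1 (Ricci bounds).** We say that $(M,g)$ satisfies **(N)** if each point has a neighbourhood $U$ and a constant $\kappa$ such that $\operatorname{Ric}(X,X)\ge-\kappa|X|_h^2$ for all Lipschitz null vector fields $X$ on open subsets of $U$. It satisfies **(T)** if the same holds for all Lipschitz causal vector fields.

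Condition (N) follows from the null energy condition. Condition (T) follows from the strong energy condition, or from any constant lower bound on the timelike Ricci curvature (Remark 2.2).

A function is of class $C^{1,\log}$ if it is $C^1$ and, in charts, its differential has a modulus of continuity $Cr\log(e+1/r)$.

Our first theorem concerns the null version of the two semigroups, the operators $I^+$ and $I^-$. It needs no causality condition.

**Theorem 1.2 (Null regularization).** *Let $(M,g)$ be a Lipschitz spacetime satisfying (N). Let $A,B\subseteq M$ satisfy $I^+(A)\cap I^-(B)=\emptyset$, and put $\mathcal Z:=\overline{I^+(A)}\cap\overline{I^-(B)}$. Then each $z\in\mathcal Z\setminus(\overline A\cup\overline B)$ has an open neighbourhood $U$ carrying a function $F\in C^{1,\log}(U)$ with $dF\neq0$ such that:*

1. *$F<0$ on $I^+(A)\cap U$ and $F>0$ on $I^-(B)\cap U$.*
2. *Every causal curve in $\mathcal Z\cap U$ is, up to parametrization, an integral curve of $\nabla F$.*

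By Osgood's criterion, a log-Lipschitz vector field has unique integral curves. In general its flow is only Hölder continuous. Our second theorem shows that light rays behave better. It is stated in a *standard chart* $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ of radius $R$. This is a chart in which $g$ is close to the Minkowski metric, and one exists around every point (Section 2.1).

**Theorem 1.3 (Shortening principle for light rays).** *Let $(M,g)$ be a Lipschitz spacetime satisfying (N), and fix a standard chart of radius $R$ and $\delta>0$. Let $\gamma^i(t)=(t,y_i(t))$, $t\in[a,b]$, $i=1,2$, be causal curves in the coordinate ball of radius $R/10$ whose union is achronal. Then*

$$|y_1(t)-y_2(t)|\le C\,|y_1(s)-y_2(s)|\qquad\text{for all }s,t\in[a+\delta,b-\delta].$$

*The constant $C$ depends only on $n$, $R$, $\delta$, the Lipschitz constant of $g$ and the lower Ricci bound in the chart.*

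**Corollary 1.4 (Non-branching).** *In a Lipschitz spacetime satisfying (N), let two null maximizers be parametrized by $h$-arclength on the same interval. If they agree on a subinterval of positive length, they agree everywhere. Under (T), the same holds for all maximizers.*

We turn to the Lax–Oleinik semigroups. Let $(M,g)$ be globally hyperbolic and $0<p<1$. The Lagrangian is $L(x,X)=-|X|_g^p$ on future causal vectors, and its minimal action is $c_t(x,y)=-t^{1-p}\ell(x,y)^p$ for $x\le y$. For $\varphi:M\to\overline{\mathbb R}$ we set

$$T_t\varphi(y):=\inf_{x\le y}\big(\varphi(x)+c_t(x,y)\big),\qquad \hat T_t\varphi(x):=\sup_{y\ge x}\big(\varphi(y)-c_t(x,y)\big).$$

A constant speed maximizer $\gamma:[0,b]\to M$ is *$\varphi$-calibrated* if $\varphi(\gamma_0)$ is finite and $T_b\varphi(\gamma_b)=\varphi(\gamma_0)+c_b(\gamma_0,\gamma_b)$.

**Theorem 1.5 (Lasry–Lions regularization).** *Let $(M,g)$ be a globally hyperbolic Lipschitz spacetime satisfying (T). Let $\varphi:M\to\overline{\mathbb R}$ be any function and $s,t>0$. Then there are an open set $\Omega$ and $f\in C^{1,\log}_{loc}(\Omega)$ such that:*

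1. *$\hat T_sT_{t+s}\varphi\le f\le T_t\varphi$ on $\Omega$.*
2. *If $\gamma:[0,t+s]\to M$ is timelike and $\varphi$-calibrated, then $\gamma_t\in\Omega$, both inequalities are equalities at $\gamma_t$, and $d_{\gamma_t}f=\frac{\partial L}{\partial X}(\gamma_t,\dot\gamma_t)$.*

For a causal coupling $\pi$, call a pair $\varphi,\psi:M\to\overline{\mathbb R}$ *$(c_1,\pi)$-calibrated* if $\psi(y)\le\varphi(x)+c_1(x,y)$ whenever $x\le y$, with equality and finite values $\pi$-almost everywhere. We write $e_t$ for evaluation of curves at time $t$.

**Corollary 1.6 (Regular optimal pairs).** *Let $(M,g)$ be as in Theorem 1.5. Let $\Pi$ be a probability measure concentrated on constant speed timelike maximizers $[0,1]\to M$, and suppose that $(e_0,e_1)_\#\Pi$ admits a calibrated pair. Then, for $0<s<t<1$, the coupling $(e_s,e_t)_\#\Pi$ admits a calibrated pair whose two functions are $C^{1,\log}_{loc}$ on open sets of full measure for $(e_s)_\#\Pi$ and $(e_t)_\#\Pi$, respectively.*

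**Theorem 1.7 (Optimality).** *There is a four-dimensional globally hyperbolic Lipschitz spacetime, with $\operatorname{Ric}(X,X)\ge0$ for all $X$, in which Theorems 1.2 and 1.5 both fail if $r\log(e+1/r)$ is replaced by any modulus that is $o(r\log(1/r))$ as $r\to0$.*

### 1.2 Discussion

(1) Schinnerl and Steinbauer [SS] prove a Gannon–Lee theorem for $C^1$ metrics under the null energy condition and the further assumption that null maximizers do not branch. They leave open how null branching is related to curvature bounds. By Corollary 1.4 and Remark 2.2, the further assumption can be deleted from [SS, Theorem 2.6]. A related assumption appears in the $C^1$ Hawking–Penrose theorem of [KOSS].

Earlier non-branching results concern timelike curves. They assume synthetic sectional curvature bounds [KS], or treat explicit metrics such as impulsive waves [MRS]. The timelike part of Corollary 1.4 was conjectured in [BS, Remark 1.5]. Here it follows from the null case in one dimension more. The null case cannot be obtained from timelike non-branching, because timelike maximizers may branch under the null energy condition (Section 7.2). Our results concern maximizers only. We do not claim uniqueness for the initial value problem of the geodesic equation.

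(2) Theorems 1.2 and 1.3 apply to event horizons and Cauchy horizons. Let $H$ be achronal, let $z$ be an interior point of a generator of $H$, and let $A=B$ be $H$ with a small ball around $z$ removed. Then, near $z$, all generators that cross the ball lie in one $C^{1,\log}$ hypersurface. For smooth metrics, a $C^{1,1}$ statement of this type is a step in the proof of the area theorem in [CDGH]. Our estimates also give information for smooth metrics, since their constants do not involve the Riemann tensor.

(3) In [Me], the regular function is $\hat T_sT_{t+s}\varphi$ itself, for small $s$, and the forward evolution is assumed to be locally semiconcave. In the example of Theorem 1.7, semiconcavity and $C^{1,1}$ regularity both fail. Our function $f$ comes from a penalized double obstacle problem and is not given by a formula. It is constructed only near timelike calibrated points, but $\varphi$ and $s$ are arbitrary.

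(4) Several ideas are borrowed.

- Gigli and Mosconi [GM] used a double obstacle problem to regularize Kantorovich potentials under lower Ricci bounds in positive signature.
- Ellipticity of the null expansion goes back to Galloway [Ga], and our timelike operator is a variant of the one in [BGMOS].
- Lemma 2.3 adapts the approximation of [CGHKS] to null directions.
- Integral estimates in tubes around a geodesic are central to the Riemannian work of Colding and Naber [CN] and to Deng's non-branching theorem [D]. Their proofs use the heat flow. We replace it by a mean value inequality on tubes of width $r$ and thickness $r^2$ around a light ray (Lemma 5.1).

For shortening estimates in smooth Lorentzian optimal transport, see [Su].

### 1.3 Plan of the paper

Section 2 derives elliptic inequalities for light cones and for the time separation. Section 3 proves an insertion theorem for functions satisfying such inequalities. Section 4 combines these to prove Theorems 1.2 and 1.5. Section 5 proves the shortening principle, Section 6 treats optimal transport, and Section 7 contains the examples.

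## 2 Preliminaries

### 2.1 Lipschitz spacetimes

Causal curves are locally Lipschitz and future directed. We write $x\le y$ if $x=y$ or a causal curve joins $x$ to $y$. We write $x\ll y$ if a piecewise $C^1$ timelike curve does. We use the following known facts.

**Theorem 2.1 (Causality and maximizers).** *Let $(M,g)$ be a Lipschitz spacetime.*

(a) *The relation $\ll$ is open, and $x\ll y$ if and only if $\ell(x,y)>0$. If $x\le y\ll z$ or $x\ll y\le z$, then $x\ll z$* [CG, KS].

(b) *A maximizer is either timelike throughout or null throughout. It has a $C^{1,1}$ parametrization of constant $g$-speed that solves the geodesic equation in the sense of Filippov. In particular $|\ddot\gamma|\le C|\dot\gamma|^2$ in a chart, where $C$ depends only on a bound for the Christoffel symbols* [GL, LLS].

(c) *If $(M,g)$ is globally hyperbolic, then $\le$ is closed, $\ell$ is finite and continuous, and distinct causally related points are joined by a maximizer. Every point has arbitrarily small causally convex neighbourhoods* ([Sä]; see also [BS, Theorem 2.3]).

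Let $\mathbb B_r\subseteq\mathbb R^n$ be the open ball of radius $r$ about $0$, and let $\eta$ be the Minkowski metric. A *standard chart* of radius $R\le1$ at $z$ is a chart $(t,y)$ onto $\mathbb B_{2R}$, centred at $z$, with these properties:

- $g$ is Lipschitz, $|g-\eta|\le1/100$, and $\partial_t$ is future directed;
- the assumed Ricci bound holds on the chart with a single constant $\kappa$, with respect to the Euclidean norm.

Using a cutoff, we extend $g|_{\mathbb B_R}$ to a metric on $\mathbb R^n$ with $|g-\eta|\le1/100$ and Lipschitz constant at most some $\Lambda\ge1$. We call $(\mathbb R^n,g)$ the *model*. Unless stated otherwise, constants $C$ depend only on $n,R,\Lambda,\kappa$.

In the model, future causal vectors $(X^0,X')$ satisfy $|X'|\le2X^0$, and nonzero vectors with $|X'|\le X^0/2$ are timelike. So the model is globally hyperbolic. A causal curve with endpoints in $\mathbb B_{R/10}$ stays in $\mathbb B_{R/2}$, and is therefore a curve of $M$. The spatial block $(g^{ij})$ of the inverse metric has eigenvalues in $[1/2,2]$.

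### 2.2 The Ricci tensor

The right-hand side of (1.1) involves only the Levi-Civita connection. Hence it is invariant under changes of coordinates of class $C^{1,1}$. In any such coordinates, mollification gives the usual formula

$$2\operatorname{Ric}(X,X)=g^{\alpha\beta}X^\mu X^\nu\big(2\partial_\alpha\partial_\mu g_{\beta\nu}-\partial_\alpha\partial_\beta g_{\mu\nu}-\partial_\mu\partial_\nu g_{\alpha\beta}\big)+O(|\partial g|^2|X|^2).\tag{2.1}$$

The product of a Lipschitz function $c$ with a second derivative of $g$ is defined by integrating by parts once, in either variable. Thus

$$|\langle c\,\partial_\alpha\partial_\beta g_{\mu\nu},\chi\rangle|\le C\|\partial_\alpha(c\chi)\|_{L^1}.\tag{2.2}$$

We pair using Lebesgue measure. This is harmless because the density of $\mathrm{vol}_g$ is positive and Lipschitz.

**Remark 2.2 (Energy conditions).** The expression (1.1) is continuous along sequences of vector fields that are uniformly Lipschitz and converge in $W^{1,2}_{loc}$. A Lipschitz causal field is locally such a limit of smooth timelike fields: mollify it and add a small timelike field. So it suffices to check (T) on smooth timelike fields.

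For $C^1$ metrics, the null energy condition of [Gr, SS] asks that, for each $\delta>0$, one has $\operatorname{Ric}(X,X)>-\delta$ for smooth $h$-unit fields $X$ sufficiently close to a $C^1$ null field. The normalized mollifications of a Lipschitz null field eventually qualify, since a small multiple of a timelike field corrects them to $C^1$ null fields. Hence that condition implies (N) with $\kappa=0$.

In each dimension we fix a smooth radial probability density $\rho$, supported in the unit ball and positive on the closed ball of radius $1/2$. Its rescaling to radius $r$ is $\rho_r$. In the model we put

$$g_\varepsilon:=g*\rho_\varepsilon+2\Lambda\varepsilon\,\mathrm{Id}.$$

For small $\varepsilon$, these metrics are smooth and obey the cone bounds of Section 2.1. They satisfy $|g_\varepsilon-g|\le C\varepsilon$ and $|\partial g_\varepsilon|\le C$. Moreover $g_\varepsilon>g$ as quadratic forms, so they have narrower cones and $\ell_\varepsilon\le\ell$.

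**Lemma 2.3 (Approximation).** *Under (N), we have $\operatorname{Ric}[g_\varepsilon](X,X)\ge-C|X|^2$ for all $g_\varepsilon$-null vectors over $\mathbb B_{R/2}$ and all small $\varepsilon$. Under (T), this holds for all $g_\varepsilon$-causal vectors.*

*Proof.* Let $X=(X^0,X')$ be a future $g_\varepsilon$-causal vector at $x$ with $|X|=1$. For a metric $g'$ near $\eta$, let $\sigma(g')\ge0$ be the number for which $(\sigma(g'),X')$ has zero $g'$-length. It is Lipschitz in $g'$, uniformly in $X'$. The field

$$Y:=X+\big(\sigma(g(\cdot))-\sigma(g_\varepsilon(x))\big)\partial_t$$

is $C$-Lipschitz and $g$-causal. It is $g$-null if $X$ is $g_\varepsilon$-null. Also $|Y-X|\le C\varepsilon$ on the support of $\chi:=\rho_\varepsilon(x-\cdot)$.

Write the leading part of (2.1) as $\mathcal P(g,X)\,\partial^2g$. Since $\partial^2g_\varepsilon(x)=\langle\partial^2g,\chi\rangle$,

$$2\operatorname{Ric}[g_\varepsilon](X,X)-2\langle\operatorname{Ric}(Y,Y),\chi\rangle=\big\langle\big(\mathcal P(g_\varepsilon(x),X)-\mathcal P(g,Y)\big)\partial^2g,\chi\big\rangle+O(1).$$

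The coefficient on the right is $C$-Lipschitz and is $O(\varepsilon)$ on the support of $\chi$. By (2.2) the right-hand side is bounded. Now apply (N) or (T) to $Y$. ∎

### 2.3 Comparison inequalities

A $C^2$ function $q$ *touches $w$ from below* at $y$ if $w-q$ has a local minimum at $y$. Touching from above is defined with a local maximum.

**Lemma 2.4 (Stability).** *Let $q$ touch a continuous function $w$ from below at $y$. Let $w_k\ge w$ be continuous on a fixed neighbourhood of $y$, with $w_k(y)\to w(y)$. Then, for large $k$, the function $q-|\cdot-y|^4$ touches $w_k$ from below at points $y_k\to y$, and $w_k(y_k)\to w(y)$.*

*Proof.* Assume $q(y)=w(y)$. Let $y_k$ minimize $w_k-q+|\cdot-y|^4$ on a small closed ball about $y$ on which $w\ge q$. The two nonnegative numbers $(w_k-q)(y_k)$ and $|y_k-y|^4$ have sum at most $w_k(y)-w(y)\to0$. ∎

**Lemma 2.5 (Expansion bound).** *Let $\gamma:[-1,1]\to\mathbb R^n$ be a nonconstant maximizing $g_\varepsilon$-geodesic with endpoints in $\mathbb B_{R/10}$. Assume (N) if $\gamma$ is null, and (T) if it is timelike. Then:*

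1. *$|\dot\gamma|$ is comparable to $|\gamma_1-\gamma_{-1}|$, with constant $C$.*
2. *No point of $\gamma((0,1])$ is conjugate to $\gamma_0$.*
3. *The geodesics from $\gamma_0$ with the same $g_\varepsilon$-speed as $\gamma$ have expansion at most $C$ at $\gamma_1$, with respect to $\dot\gamma$.*

*Proof.* The Euclidean length of $\gamma$ is comparable to $|\gamma_1-\gamma_{-1}|\le1$, and $|\ddot\gamma|\le C|\dot\gamma|^2$. This gives (1). Statement (2) holds because $\gamma$ is still maximizing when continued to the past of $\gamma_0$ [BEE, Chapter 10].

For (3), let $k=n-2$ in the null case and $k=n-1$ in the timelike case. The Raychaudhuri equation and Lemma 2.3 give $\theta'\le-\theta^2/k+C$ on $(0,1]$. Hence $(s^2\theta)'\le k+C$. Since $s^2\theta(s)\to0$ as $s\to0$, we obtain $\theta(1)\le k+C$. ∎

For $o=(t_o,y_o)$, the chronological future in the model has the form $I^+(o)=\{t>f_o(y)\}$, with a $2$-Lipschitz function $f_o$.

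**Proposition 2.6 (Light cones).** *Assume (N). Let $q$ touch $f_o$ from below at $y\ne y_o$, where $o$ and $(f_o(y),y)$ lie in $\mathbb B_{R/10}$. Then*

$$g^{ij}(f_o(y),y)\,\partial_i\partial_jq(y)\le\frac{C}{|y-y_o|}.$$

*Proof.* The corresponding functions $f_o^\varepsilon$ for $g_\varepsilon$ satisfy $f_o^\varepsilon\ge f_o$. They converge pointwise to $f_o$, because a compact piecewise $C^1$ timelike curve is $g_\varepsilon$-timelike for small $\varepsilon$. By Lemma 2.4 it suffices to treat $g_\varepsilon$, with $C$ independent of $\varepsilon$. We drop the index.

Join $o$ to $z=(f_o(y),y)$ by a maximizing null geodesic $\gamma:[-1,1]\to\mathbb R^n$. By Lemma 2.5(2), the null geodesics from $\gamma_0$ close to $\gamma$ form a smooth null hypersurface $\{t=\psi\}$ near $z$. It lies in $J^+(o)$, so $\psi\ge f_o$, with equality at $y$. Therefore $|D\psi(y)|\le2$ and $D^2q(y)\le D^2\psi(y)$.

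Put $\Psi:=\psi-t$ and $E:=g(\nabla\Psi,\nabla\Psi)$. The vector $N:=\nabla\Psi(z)$ is a positive multiple of $\dot\gamma_1$ of bounded norm. By Lemma 2.5, the expansion with respect to $N$ satisfies $\theta_N\le C/|y-y_o|$.

Since $E$ vanishes on $\{\Psi=0\}$, we have $dE=-(\partial_tE)\,d\Psi$ at $z$. Choose a null vector $\underline N$ with $g(N,\underline N)=-1$. Then

$$\Box\Psi=\theta_N-2\operatorname{Hess}\Psi(N,\underline N)=\theta_N-dE(\underline N)=\theta_N-\partial_tE.$$

The components of $d\Psi$ do not depend on $t$, so $\partial_tE=(\partial_tg^{\mu\nu})\partial_\mu\Psi\,\partial_\nu\Psi$ is bounded. Finally, $\Box\Psi$ differs from $g^{ij}\partial_i\partial_j\psi$ by a bounded Christoffel term. The claim follows since $(g^{ij})$ is positive definite. ∎

**Proposition 2.7 (Time separation).** *Assume (T), and let $\delta>0$. Let $x,y\in\mathbb B_{R/10}$ satisfy $\ell(x,y)\ge\delta$ in the model, and let $q$ touch $\ell(x,\cdot)$ from above at $y$. Then $N:=-\nabla q(y)$ is a future unit timelike vector, and*

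$$|N|\le C_\delta,\qquad (g^{\mu\nu}+2N^\mu N^\nu)\,\partial_\mu\partial_\nu q(y)\ge-C_\delta.$$

*Proof.* A maximizer from $x$ to $y$ is $C^1$ and timelike, so $\ell_\varepsilon(x,y)\to\ell(x,y)$. Since $\ell_\varepsilon\le\ell$, Lemma 2.4 again reduces the claim to $g_\varepsilon$, with $\delta/2$ in place of $\delta$.

Let $\gamma:[-1,1]\to\mathbb R^n$ be a maximizing geodesic from $x$ to $y$. Using the local inverse of $\exp_{\gamma_0}$ near $\dot\gamma_0$, put $\psi:=\ell(x,\gamma_0)+|\exp_{\gamma_0}^{-1}(\cdot)|_g$. This function is smooth near $y$, lies below $\ell(x,\cdot)$, and agrees with it at $y$. Thus $N=-\nabla\psi(y)=2\dot\gamma_1/\ell(x,y)$ is bounded, and $D^2q(y)\ge D^2\psi(y)$.

Lemma 2.5 gives $\Box\psi(y)\ge-C_\delta$, and the eikonal equation gives $\operatorname{Hess}\psi(N,N)=0$. The matrix $g^{\mu\nu}+2N^\mu N^\nu$ is positive definite and the Christoffel terms are bounded. This proves the inequality. ∎

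The bound on the gradients of test functions shows that $\ell(x,\cdot)$ is $C_\delta$-Lipschitz on every ball in $\mathbb B_{R/10}$ on which it is at least $\delta$.

## 3 A local insertion theorem

Let $D\subseteq\mathbb R^m$, $m\ge2$, be an open ball, and let $a$ be a function on $\overline D\times\mathbb R\times\mathbb R^m$ with values in the symmetric matrices. We write $a[w]\le K$ if

$$a(y,w(y),Dq(y)):D^2q(y)\le K$$

whenever $q$ touches $w$ from below at $y\in D$. The inequality $a[w]\ge-K$ is defined with functions touching from above.

**Theorem 3.1 (Insertion).** *Let $a$ be $K$-Lipschitz, with eigenvalues in $[1/K,K]$. Let $w^-\le w^+$ be $K$-Lipschitz functions on $\overline D$ with $a[w^-]\ge-K$ and $a[w^+]\le K$. Then on each smaller concentric ball $D'$ there is $f\in C^{1,\log}(D')$ with $w^-\le f\le w^+$. The bound for $Df$ and its log-Lipschitz constant depend only on $m,K,D,D'$.*

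*Proof.* We may assume that $D$ is the unit ball and $w^+(0)=0$. In this proof $C$ depends only on $m,K,D'$.

**Step 1: A penalized equation.** Choose a smooth $\chi:\mathbb R^m\to[0,1]$ with $\chi=1$ for $|\xi|\le K$ and $\chi=0$ for $|\xi|\ge K+1$. Let $\pi(y,z)$ be the point of $[w^-(y),w^+(y)]$ nearest to $z$, and let $\beta(z):=\min\{1,\max\{z,0\}\}$. For $0<\varepsilon<1$ put

$$\tilde a(y,z,\xi):=\chi(\xi)\,a(y,\pi(y,z),\xi)+(1-\chi(\xi))\,\mathrm{Id},$$

$$b_\varepsilon(y,z,\xi):=2K\chi(\xi)\Big[\beta\Big(\frac{z-w^+(y)}\varepsilon\Big)-\beta\Big(\frac{w^-(y)-z}\varepsilon\Big)\Big].$$

Choose a smooth $w_\varepsilon$ with $|w_\varepsilon-w^+|\le\varepsilon$. We claim that there is $f=f_\varepsilon\in C^2(\overline D)$ with

$$\tilde a(y,f,Df):D^2f=b_\varepsilon(y,f,Df)\ \text{ in }D,\qquad f=w_\varepsilon\ \text{ on }\partial D.\tag{3.1}$$

First replace $\tilde a$ by a mollification, equal to $\mathrm{Id}$ for $|\xi|\ge K+2$. By [GT, Theorem 13.8], a solution exists if the solutions with data $\sigma b_\varepsilon$ and $\sigma w_\varepsilon$, $0\le\sigma\le1$, are bounded in $C^1(\overline D)$.

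Regard such an equation as a linear one with bounded right-hand side. The maximum principle gives $|f-\sigma w_\varepsilon|\le C_\varepsilon(1-|y|^2)$. This bounds $f$ on $D$ and $Df$ on $\partial D$. On the open set $\{|Df|>K+2\}$ the function $f$ is harmonic, so $|Df|^2$ is subharmonic there. This bounds $Df$ on $D$.

The global Hölder gradient estimate and the Schauder estimate [GT, Theorems 13.7 and 6.6] now give $C^{2,\alpha}(\overline D)$ bounds that do not depend on the mollification. A limit solves (3.1).

**Step 2: The solution lies almost between the obstacles.** Suppose $\max(f-w^+)>\varepsilon$. The maximum is attained at an interior point $y$, and $f$ touches $w^+$ from below there. Hence $|Df(y)|\le K$ and

$$a(y,w^+(y),Df(y)):D^2f(y)\le K.$$

But at this point $\chi=1$ and $\pi=w^+$, so (3.1) says that the left-hand side equals $2K$. This is a contradiction. The same argument applies to $w^--f$, and so

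$$w^--\varepsilon\le f\le w^++\varepsilon.\tag{3.2}$$

**Step 3: Estimates independent of $\varepsilon$.** Since $|b_\varepsilon|\le2K$, the maximum principle gives $|f|\le C$. Put $\zeta:=1-|y|^2$ and $P:=\zeta^2|Df|^2+\lambda f^2$. Where $|Df|>K+1$, the function $f$ is harmonic, and

$$\Delta P\ge\big(2\lambda+\Delta(\zeta^2)-8|D\zeta|^2\big)|Df|^2>0$$

for a suitable $\lambda=\lambda(m)$. So $P$ attains its maximum on $\partial D$ or where $|Df|\le K+1$. Thus $P\le C$, which bounds $Df$ in the interior.

Fix a ball $D''$ with $D'\Subset D''\Subset D$. We apply the interior estimate of Ladyzhenskaya and Ural'tseva [GT, Theorem 13.6]. It bounds a Hölder norm of $Df$ in terms of the $C^1$ norm of $f$, the ellipticity, the first derivatives of the leading coefficients and the supremum of the right-hand side. It covers Lipschitz $\tilde a$, because for our fixed $f\in C^2(\overline D)$ a fine mollification of $\tilde a$ changes the right-hand side by at most $1$.

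Hence $A(y):=\tilde a(y,f,Df)$ is bounded in $C^\alpha$ near $\overline{D''}$, with $\alpha\in(0,1)$ and the bound independent of $\varepsilon$. By the $L^k$ estimate [GT, Theorem 9.11] with $k:=m/\alpha>m$, we get $\|D^2f\|_{L^k(D'')}\le C$.

**Step 4: The logarithmic modulus.** Fix $y_0\in D'$, and write $D_r$ for the ball of radius $r$ about $y_0$. Choose $r_0$, independent of $y_0$, with $D_{r_0}\subseteq D''$. The function $G:=A(y_0):D^2f$ satisfies $|G|\le2K+C|y-y_0|^\alpha|D^2f|$. By the choice of $k$,

$$r^{-m}\int_{D_r}|G|^k\le C\qquad(0<r\le r_0).\tag{3.3}$$

Let $\Phi$ be the fundamental solution of $A(y_0):D^2$. Then $f-\Phi*(G\mathbf 1_{D_{r_0}})$ is a bounded solution of the homogeneous equation in $D_{r_0}$. Its second derivatives are therefore bounded on $D_{r_0/2}$. For $|y-y_0|=r<r_0/2$ we get

$$|Df(y)-Df(y_0)|\le Cr+\int_{D_{r_0}}|D\Phi(y-z)-D\Phi(y_0-z)|\,|G(z)|\,dz.$$

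The ball $D_{2r}$ contributes at most $Cr$, by Hölder's inequality, (3.3) and $k>m$. Outside it, the kernel is at most $Cr|z-y_0|^{-m}$, so each dyadic annulus contributes at most $Cr$. Summing gives $|Df(y)-Df(y_0)|\le Cr\log(e+1/r)$.

A subsequence of $f_\varepsilon$ converges in $C^1(\overline{D'})$ as $\varepsilon\to0$. By (3.2), its limit has the required properties. ∎

## 4 The regularization theorems

### 4.1 Proof of Theorem 1.2

Take a standard chart at $z$ that does not meet $\overline A\cup\overline B$. Put $r:=R/50$ and consider the cylinder $Q:=\{|t|\le3r,\ |y|\le r\}\subseteq\mathbb B_{R/10}$.

Since $z\in\mathcal Z$, the set $I^+(A)$ contains $Q\cap\{t>2|y|\}$, and $I^-(B)$ contains $Q\cap\{t<-2|y|\}$. The two sets are disjoint, so

$$I^+(A)\cap Q=\{t>w^+(y)\}\cap Q,\qquad I^-(B)\cap Q=\{t<w^-(y)\}\cap Q$$

for $2$-Lipschitz functions with $-2|y|\le w^-\le w^+\le2|y|$. We claim that

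$$w^+(y)=\inf\{f_o(y)\mid o\in I^+(A)\cap Q,\ |y_o|=r\}\qquad(|y|<r).\tag{4.1}$$

Let $w^+(y)<t<3r$. A timelike curve from $A$ to $(t,y)$ meets $\partial Q$ for the last time at a point $o\in I^+(A)$. This point is not on the top of $Q$, since coordinate time increases along the curve. It is not on the bottom, which lies in $I^-(B)$. So $|y_o|=r$ and $f_o(y)<t$.

Conversely, suppose $f_o(y)<w^+(y)$ for some $o$ as in (4.1). Then a timelike curve of the model joins $o$ to $(w^+(y),y)$. It is a curve of $M$, so $(w^+(y),y)\in I^+(A)$, which is false. This proves (4.1).

Let $a(y,\lambda,\xi):=(g^{ij}(\lambda,y))$. By (4.1), Proposition 2.6 and Lemma 2.4, we have $a[w^+]\le C$ on $\{|y|<r/2\}$. Reversing time gives $a[w^-]\ge-C$. Theorem 3.1 yields $f\in C^{1,\log}$ with $w^-\le f\le w^+$ on $\{|y|<r/4\}$. Then $F:=f(y)-t$ satisfies (1) on $U:=\{|t|<3r,\ |y|<r/4\}$.

Let $x\in\mathcal Z\cap U$. Then $F(x)=0$ and $I^+(x)\subseteq I^+(A)$, so $d_xF\le0$ on future timelike vectors. Thus $\nabla F(x)$ is future causal. If $\gamma$ is a causal curve in $\mathcal Z\cap U$, then $g(\nabla F,\dot\gamma)=0$ almost everywhere. Two orthogonal future causal vectors are null and positively proportional. This proves (2). ∎

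### 4.2 Proof of Theorem 1.5

Set $c_0(x,y):=0$ for $x\le y$. The reverse triangle inequality and Hölder's inequality give

$$c_{a+b}(x,z)\le c_a(x,y)+c_b(y,z)\qquad(x\le y\le z,\ a,b\ge0).\tag{4.2}$$

If equality holds, with $b>0$ and $\ell(y,z)>0$, then

$$\ell(x,z)=\ell(x,y)+\ell(y,z)\quad\text{and}\quad\ell(x,y)=\tfrac ab\,\ell(y,z).\tag{4.3}$$

From (4.2) we obtain

$$T_{a+b}\varphi(y)\le T_a\varphi(x)+c_b(x,y)\qquad(x\le y,\ a>0,\ b\ge0).\tag{4.4}$$

Put $w^+:=T_t\varphi$ and $w^-:=\hat T_sT_{t+s}\varphi$. Fix a timelike $\varphi$-calibrated curve $\gamma:[0,t+s]\to M$, and write $y_0:=\gamma_t$ and $z:=\gamma_{t+s}$. For $y$ near $y_0$,

$$T_{t+s}\varphi(z)-c_s(y,z)\le w^-(y)\le w^+(y)\le\varphi(\gamma_0)+c_t(\gamma_0,y).\tag{4.5}$$

The outer terms are continuous and agree at $y_0$. So $w^\pm$ are finite near $y_0$, continuous at $y_0$, and equal there. The same argument at other times shows that

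$$T_r\varphi(\gamma_r)=\varphi(\gamma_0)-r|\dot\gamma|_g^p\qquad(0<r\le t+s).\tag{4.6}$$

Choose a standard chart at $y_0$. Let $\mathbb K$ be a closed coordinate ball about $y_0$ that lies in a causally convex subset of $\mathbb B_{R/10}$. On $\mathbb K\times\mathbb K$, the time separations of $M$ and of the model agree.

**Lemma 4.1 (Localization).** *There are $\delta>0$ and a ball $U\subseteq\mathbb K$ about $y_0$ such that $w^+|_U$ is the infimum of a family of functions*

$$\mathrm{const}-b^{1-p}\ell(x,\cdot)^p,\qquad\text{with } b\in[\delta,t/2],\ x\in\mathbb K,\ \ell(x,\cdot)\ge\delta\text{ on }U.$$

*Proof.* Let $y$ be near $y_0$ and $\varepsilon>0$. Choose $x'\le y$ with $\varphi(x')+c_t(x',y)<w^+(y)+\varepsilon$. Let $\sigma:[0,t]\to M$ be a constant speed maximizer from $x'$ to $y$, or the constant curve if $x'=y$. Let $b\le t/2$ be maximal with $\sigma([t-b,t])\subseteq\mathbb K$, and put $x:=\sigma_{t-b}$. Then

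$$x\le y,\qquad T_{t-b}\varphi(x)+c_b(x,y)<w^+(y)+\varepsilon,\qquad\text{and}\quad b=t/2\ \text{ or }\ x\in\partial\mathbb K.\tag{4.7}$$

Consider such pairs $(b_k,x_k)\to(b,x)$, belonging to $y_k\to y_0$ and $\varepsilon_k\to0$. For large $k$ we have $x_k\le y_k\ll z$, so (4.4) and (4.7) give

$$T_{t+s}\varphi(z)-c_{s+b_k}(x_k,z)+c_{b_k}(x_k,y_k)<w^+(y_k)+\varepsilon_k.$$

By (4.5), the limit of this inequality is $c_b(x,y_0)+c_s(y_0,z)\le c_{b+s}(x,z)$. So equality holds in (4.2), and (4.3) applies.

Suppose $b=0$. Then $x\in\partial\mathbb K$ and $\ell(x,y_0)=0$. A null curve from $x$ to $y_0$, followed by $\gamma|_{[t,t+s]}$, is then a maximizer. This contradicts Theorem 2.1(b). Hence $b>0$, and (4.3) gives $\ell(x,y_0)>0$.

By compactness, there is $\delta>0$ such that $b\ge\delta$ and $\ell(x,y_0)\ge2\delta$ for all pairs in (4.7), provided that $\varepsilon$ is small and $y$ lies in a small ball $U$ about $y_0$. After shrinking $U$, we have $\ell(x,\cdot)\ge\delta$ on $U$. By (4.4), each function $T_{t-b}\varphi(x)+c_b(x,\cdot)$ lies above $w^+$ on $U$. By (4.7), their infimum is $w^+$. ∎

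For a timelike covector $\xi$ at $y$, define the positive definite matrix

$$a_0(y,\xi):=g^{-1}+2\,\frac{\xi^\sharp\otimes\xi^\sharp}{|\xi|_g^2}.$$

By Proposition 2.7 and the chain rule, the functions in Lemma 4.1 are uniformly Lipschitz on $U$. Moreover, if $q$ touches one of them from below at $y$, then $(y,d_yq)$ lies in a fixed compact set of timelike covectors and $a_0(y,d_yq):D^2q(y)\le C$. Here $C$ may also depend on $\delta,t,p$. By Lemma 2.4, the infimum $w^+$ has the same properties.

We next treat $w^-$. Since $\hat T_{t+s}T_{t+s}\varphi\le\varphi$, the reversed curve $\gamma$ is calibrated for $-T_{t+s}\varphi$ in the opposite time orientation. So the same argument applies to $-w^-$. Near $y_0$, the function $w^-$ is therefore Lipschitz. Functions $q$ touching it from above have differentials in a compact set of timelike covectors, and satisfy $a_0(y,d_yq):D^2q\ge-C$.

Let $\chi(y,\xi)\in[0,1]$ be a cutoff with compact support in the timelike covectors, equal to $1$ on both compact sets. Theorem 3.1 applies with $a:=\chi a_0+(1-\chi)\mathrm{Id}$. It gives a $C^{1,\log}$ function between $w^-$ and $w^+$ on a neighbourhood of $y_0$.

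Let $\Omega$ be the union of these neighbourhoods over all $\gamma$, and glue the functions with a smooth partition of unity. Convex combinations preserve both inequalities, so the resulting function $f$ satisfies (1).

It remains to compute $d_{y_0}f$. Let $X$ be future timelike at $y_0$. By (4.4) and (4.6), in coordinates and as $\tau\downarrow0$,

$$f(\gamma_{t-\tau}+\tau X)\le T_{t-\tau}\varphi(\gamma_{t-\tau})+\tau L(y_0,X)+o(\tau)=f(y_0)+\tau\big(L(y_0,X)-L(y_0,\dot\gamma_t)\big)+o(\tau).$$

Thus $d_{y_0}f(X-\dot\gamma_t)\le L(y_0,X)-L(y_0,\dot\gamma_t)$ for all $X$ near $\dot\gamma_t$. This forces $d_{y_0}f=\frac{\partial L}{\partial X}(y_0,\dot\gamma_t)$. ∎

## 5 The shortening principle

In this section we assume (N) and work in the model. Let $\gamma(t)=(t,y(t))$, $t\in[a,b]$, be an achronal causal curve in $\mathbb B_{R/10}$. By Theorem 2.1(a) and (b), its velocity is null and $C$-Lipschitz. Constants may now also depend on $\delta$.

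### 5.1 A mean value inequality

Fix $t_0\in[a+\delta,b-\delta]$. On an interval of uniform length about $t_0$, complete $\dot\gamma$ to a uniformly Lipschitz frame $\dot\gamma,E_0,E_1,\dots,E_{n-2}$ as follows. Choose $E_0$ in the span of $\dot\gamma$ and $\partial_t$ with $g(\dot\gamma,E_0)=g(E_0,E_0)=-1$. Choose the remaining vectors orthonormal and orthogonal to that span. For small $\xi=(v,x)\in\mathbb R\times\mathbb R^{n-2}$, put

$$\Theta(u,\xi):=\gamma(u)+\sum_{j=0}^{n-2}\xi^j\,(E_j*\rho_{|\xi|})(u).$$

As functions of $(u,\xi)$, the mollified vectors have bounded first derivatives, and their second derivatives are $O(1/|\xi|)$. Hence $\Theta$ is bounded in $C^{1,1}$, and its differential on the axis $\{\xi=0\}$ is given by the frame.

Thus $(u,v,x)$ are $C^{1,1}$ coordinates on a neighbourhood of $\gamma(t_0)$ of uniform size. In them $g$ is $C$-Lipschitz and (N) holds with constant $C$. On the axis, $g$ equals

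$$g_0=-2\,du\,dv-dv^2+|dx|^2,\qquad g_0^{\alpha\beta}\partial_\alpha\partial_\beta=\partial_u^2-2\partial_u\partial_v+\Delta_x.$$

Fix a cutoff $\zeta(u)\in[0,1]$, supported in a small interval of uniform size about $t_0$ and equal to $1$ on its middle half.

**Lemma 5.1 (Mean value inequality).** *There is a uniform $r_0>0$ such that*

$$m(r):=\iint\zeta(u)^2\,g_{uu}(u,0,x)\,\rho_r(x)\,dx\,du\le Cr^2\qquad(0<r\le r_0).$$

*Proof.* Let $\vartheta$ be the radial function on $\mathbb R^{n-2}$ that vanishes outside the unit ball and solves $\Delta\vartheta=\rho-\rho_{1/2}$. Its radial derivative at radius $\lambda$ is a positive multiple of $\int_{|x|<\lambda}\rho-\int_{|x|<2\lambda}\rho\le0$. Hence $\vartheta\ge0$. Put $\vartheta_r:=r^{2-n}\vartheta(\cdot/r)$ and

$$\chi:=\zeta(u)^2\,\vartheta_r(x)\,\rho_{r^2}(v).$$

Then

$$\|\chi\|_{L^1}+\|\partial_u\chi\|_{L^1}\le C,\qquad\|\partial_x\chi\|_{L^1}\le C/r,\qquad\|\partial_v\chi\|_{L^1}\le C/r^2.\tag{5.1}$$

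We now choose the null field to test with. Let $N:=-\nabla v$ and $E:=g(N,N)=g^{vv}$. On the axis $N=\partial_u$ and $E=0$, so $|E|\le Cr$ on the support of $\chi$. The vector $X:=N+\lambda\partial_v$ is null when $E-2\lambda+\lambda^2g_{vv}=0$. We take the small root $\lambda=E/2+O(E^2)$. Then $X$ is a $C$-Lipschitz null field with

$$X-N=O(E),\qquad X^v=-E/2+O(E^2).\tag{5.2}$$

Insert $X$ in (2.1) and test against $\chi$. We estimate the second order terms by (2.2) and (5.1).

- Each term containing a derivative $\partial_u$ contributes $O(1)$.
- The total coefficient of $\partial_v^2g_{\mu\nu}$ is $-2X^vN^\mu X^\nu-EX^\mu X^\nu-(X^v)^2g^{\mu\nu}$. It is $C$-Lipschitz, and by (5.2) it is $O(E^2)=O(r^2)$. So these terms contribute $O(1)$.
- Each remaining term contains an $x$-derivative. Its coefficient differs by $O(r)$ from its constant value on the axis, so we may replace it by that value at a cost $O(1)$.

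On the axis $X=\partial_u$ and $g=g_0$. The only term of the third kind that survives there is $-\Delta_xg_{uu}$. Hence (N) gives

$$-C\le2\langle\operatorname{Ric}(X,X),\chi\rangle\le-\int g_{uu}\,\Delta_x\chi+C.$$

Now $\Delta_x\vartheta_r=r^{-2}(\rho_r-\rho_{r/2})$, and $|g_{uu}(u,v,x)-g_{uu}(u,0,x)|\le Cr^2$ for $|v|\le r^2$. Therefore $m(r)\le m(r/2)+Cr^2$. Since $g_{uu}$ vanishes on the axis, $m(r)\to0$ as $r\to0$. Summing over dyadic scales proves the lemma. ∎

### 5.2 Flatness of achronal boundaries along a generator

Define $P(t)\in\mathbb R^{n-1}$ by requiring that $dt-P(t)\cdot dy$ be proportional to $g(\dot\gamma(t),\cdot)$. The null hyperplane of $\gamma$ at time $t$ is the graph of the affine function $l_t(y):=t+P(t)\cdot(y-y(t))$.

**Proposition 5.2 (Flatness in mean square).** *Let $\{t>w(y)\}$ be the chronological future of a compact set in the model, and suppose that $\gamma$ lies in the graph of $w$. Then, for all $r>0$,*

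$$\int_{a+\delta}^{b-\delta}r^{1-n}\int_{|y-y(t)|<r}|w(y)-l_t(y)|^2\,dy\,dt\le Cr^4.$$

*Proof.* As $w$ is $2$-Lipschitz, only small $r$ matter. It also suffices to integrate over a short interval of uniform length about $t_0$.

In the coordinates of Section 5.1, $\partial_v$ is uniformly timelike near the axis. So the graph of $w$ is locally of the form $v=S(u,x)$, where $S$ is $C$-Lipschitz and $S(u,0)=0$. It bounds a future set, so its conormal $dv-dS$ is causal wherever $S$ is differentiable. On the graph we have $|g-g_0|\le C|x|$. Thus $g^{-1}(dv-dS,dv-dS)\le0$ gives

$$|DS|^2+2\partial_uS+g^{vv}\le C|x|\,|DS|,$$

where $DS=(\partial_uS,D_xS)$. Expanding the inverse metric gives $g^{vv}=-g_{uu}+O(|x|^2)$ on the graph. Hence, almost everywhere,

$$\tfrac12|DS|^2\le g_{uu}(u,0,x)-2\partial_uS+C\big(|S|+|x|^2\big).\tag{5.3}$$

Let

$$Y(r):=\sup_{0<r'\le r}\iint\zeta^2|DS|^2\rho_{r'}\,dx\,du<\infty.$$

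Since $S(u,x)=\int_0^1D_xS(u,\lambda x)\cdot x\,d\lambda$ almost everywhere, we have

$$\iint\zeta^2S^2\rho_r\,dx\,du\le r^2Y(r).\tag{5.4}$$

Multiply (5.3) by $\zeta^2\rho_{r'}$ with $r'\le r$, integrate, and move $\partial_u$ onto $\zeta^2$. Lemma 5.1, the Cauchy–Schwarz inequality and (5.4) give

$$Y(r)\le Cr^2+Cr\sqrt{Y(r)}.$$

So $Y(r)\le Cr^2$. By (5.4), the integral of $S^2$ over $\{\zeta=1,\ |x|\le r/2\}$ is at most $Cr^{n+2}$.

We return to the standard chart. The function $v$ is $C^{1,1}$, vanishes on $\gamma$, and has differential $-g(\dot\gamma,\cdot)$ there. So for $|y-y(t)|<r$,

$$|w(y)-l_t(y)|\le C\,|v(w(y),y)|+Cr^2.$$

The parametrizations of the graph by $y$ and by $(u,x)$ differ by a uniformly bi-Lipschitz map. The point $(w(y),y)$ has $|x|\le Cr$ and $v=S(u,x)$. Finally, $|y-y(t)|<r$ implies $|t-w(y)|\le2r$, so each $y$ occurs for a set of times of measure at most $4r$. By Fubini's theorem, the integral in question is at most $Cr^{1-n}\cdot r\cdot r^{n+2}+Cr^4=Cr^4$. ∎

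### 5.3 Proof of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* The union of the two curves is also achronal in the model. So both curves lie in the graph of the function $w$ defined by $I^+(\gamma^1\cup\gamma^2)=\{t>w\}$. Let $P_i$ and $l^i_t$ be the objects of Section 5.2 for $\gamma^i$. Put $d(t):=|y_1(t)-y_2(t)|$ on $[a+\delta,b-\delta]$.

If $d(t)\le r$, then the ball of radius $r$ about $y_1(t)$ lies in the ball of radius $2r$ about $y_2(t)$. On the smaller ball, the mean square of the affine function $l^1_t-l^2_t$ is at least $c_nr^2|P_1(t)-P_2(t)|^2$. Proposition 5.2, applied to both curves, therefore gives $\int_{\{d\le r\}}|P_1-P_2|^2dt\le Cr^2$.

The velocity $\dot\gamma^i$ is the multiple of $(dt-P_i\cdot dy)^\sharp$ with time component $1$. Hence $|\dot d|\le C(|P_1-P_2|+d)$, and

$$\int_{\{d\le r\}}|\dot d|^2\,dt\le Cr^2\qquad\text{for all }r>0.$$

Suppose that $d\le r$ on an interval $J$ and that $d$ takes both values $r/2$ and $r$ there. The Cauchy–Schwarz inequality gives $r^2/4\le Cr^2|J|$, so $|J|\ge1/(4C)$.

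Now suppose $d(t)>2^kd(s)$. Moving from $s$ towards $t$, consider the first times at which $d$ equals $2^{-j}d(t)$, for $j=k,\dots,0$. They bound $k$ such intervals with disjoint interiors. Hence $k\le4C(b-a)\le4C$, which proves the theorem. ∎

*Proof of Corollary 1.4.* Suppose that two null maximizers share an arc ending at $z$, and that both continue beyond $z$. Let $o$ be an earlier point of the common arc. From $o$ on, both curves lie in $J^+(o)\setminus I^+(o)$, which is achronal by Theorem 2.1(a). Theorem 1.3, in a standard chart at $z$, shows that they agree for a while after $z$. The same argument applies towards the past. So the maximal interval of agreement is the whole interval.

Now assume (T). The Ricci tensor of $(M\times\mathbb R,\,g+d\lambda^2)$ is pulled back from $M$, and null vectors of the product project to causal vectors. Applying (T) for each fixed $\lambda$ shows that the product satisfies (N).

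Lift two maximizers of $M$ by taking $\lambda$ to be the signed Lorentzian length from a point of their common arc. The lifts are null curves that share an arc. They are achronal, because a timelike curve from $(x,\lambda)$ to $(x',\lambda')$ projects to a curve of length greater than $|\lambda'-\lambda|$. The first part now applies to the lifts. ∎

## 6 Application to optimal transport – Proof of Corollary 1.6

Let $(\varphi,\psi)$ be a calibrated pair for $(e_0,e_1)_\#\Pi$. Since $\psi\le T_1\varphi$, $\Pi$-almost every curve $\gamma$ is $\varphi$-calibrated. Theorem 1.5, with times $s$ and $1-s$, gives an open set $\Omega_s$ containing all these $\gamma_s$, and $f\in C^{1,\log}_{loc}(\Omega_s)$ with

$$\hat T_{1-s}T_1\varphi\le f\le T_s\varphi.$$

Extend $f$ by $+\infty$. The first inequality gives $T_{1-s}f\ge T_1\varphi$. By (4.6),

$$T_{1-s}f(\gamma_1)\ge T_1\varphi(\gamma_1)=f(\gamma_s)+c_{1-s}(\gamma_s,\gamma_1).$$

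So $\gamma|_{[s,1]}$ is $f$-calibrated.

Apply Theorem 1.5 to $f$, with times $t-s$ and $1-t$. We obtain an open set $\Omega_t$ containing all the $\gamma_t$, and $\tilde f\in C^{1,\log}_{loc}(\Omega_t)$ with

$$\tilde f\le T_{t-s}f,\qquad\tilde f(\gamma_t)=f(\gamma_s)+c_{t-s}(\gamma_s,\gamma_t).$$

Extend $\tilde f$ by $-\infty$. Since $c_{t-s}=(t-s)^{1-p}c_1$, the pair $(t-s)^{p-1}(f,\tilde f)$ has the required properties. ∎

## 7 On the optimality of the results

### 7.1 Proof of Theorem 1.7

We prescribe a solution of the eikonal equation and build the metric from it. For $(u,x)\in\mathbb R\times\mathbb R^2$, put $r:=\sqrt{u^2+|x|^2}$ and $\sigma:=|x|^2/r^2\in[0,1]$. Define

$$S:=\tfrac16\,x_1x_2\log r-u|x|^2\big(r^{-1}+r^{-1/2}\big),\qquad V:=-\partial_uS-\tfrac12|D_xS|^2,$$

with both equal to $0$ at the origin. The function $S$ is $C^1$. Near the origin, its derivatives of order one, two and three are $O(r|\log r|)$, $O(|\log r|)$ and $O(1/r)$. So $|D_xS|^2$ is Lipschitz, with second derivatives $O(\log^2r)$. Also

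$$-\partial_uS=-\tfrac16\,u\,x_1x_2\,r^{-2}+|x|^4r^{-3}+\tfrac12|x|^2r^{-1/2}+\tfrac12|x|^4r^{-5/2}$$

is a sum of terms homogeneous of degree $1$ or $3/2$. Hence $V$ is Lipschitz near the origin. Direct computation gives

$$\begin{aligned}
\big|\Delta_x(u\,x_1x_2\,r^{-2})\big|&=|u\,x_1x_2|\,r^{-4}(12-8\sigma)\le6\sigma/r,\\
\Delta_x(|x|^4r^{-3})&=\sigma r^{-1}(16-30\sigma+15\sigma^2)\ge\sigma/r,\\
\Delta_x(|x|^2r^{-1/2})&=r^{-1/2}\big(4-3\sigma+\tfrac54\sigma^2\big)\ge2r^{-1/2},\\
\Delta_x(|x|^4r^{-5/2})&=\sigma r^{-1/2}\big(16-25\sigma+\tfrac{45}4\sigma^2\big)\ge0.
\end{aligned}$$

Therefore $\Delta_xV\ge r^{-1/2}-C\log^2r>0$ for small $r>0$. As $V$ is Lipschitz, $\Delta_xV\ge0$ also holds in the sense of distributions across the origin.

Consider the pp-wave

$$g:=-2\,du\,dv-2V(u,x)\,du^2+|dx|^2,\qquad\operatorname{Ric}=(\Delta_xV)\,du^2\ge0,$$

with $\partial_u+\partial_v$ future directed. Let $M$ be a small globally hyperbolic neighbourhood of the origin. For example, take $\{|t|+|y|/3<\varepsilon\}$ in a standard chart, which is causally convex in the model.

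We have $g^{uu}=0$, $g^{uv}=-1$ and $g^{vv}=2V$. By the definition of $V$, the $C^1$ functions $\tau_0:=v-S$ and $\tau:=\tau_0+u/2$ satisfy

$$g(\nabla\tau_0,\nabla\tau_0)=0,\qquad g(\nabla\tau,\nabla\tau)=-1.$$

Along the $x_1$-axis, $\tau_0$ vanishes and

$$\partial_{x_2}\tau_0=\partial_{x_2}\tau=-\tfrac16\,x_1\log|x_1|.\tag{7.1}$$

*The null theorem.* The hypersurface $H:=\{\tau_0=0\}$ is achronal. By Peano's theorem it is ruled by null integral curves of $-\nabla\tau_0$, along which $\dot u=1$. Let $A=B$ be $H$ with a small ball about the origin removed. Then $\mathcal Z$ contains a neighbourhood of the origin in $H$. Any $F$ as in Theorem 1.2 vanishes there, so $\partial_{x_2}F/\partial_vF$ equals (7.1) along the $x_1$-axis. Thus the modulus of $dF$ is not $o(r\log(1/r))$.

*The timelike theorem.* For $x\le y$ we have $\tau(y)-\tau(x)\ge\ell(x,y)$, with equality along integral curves of $-\nabla\tau$. Put $\varphi:=-p\tau$. Young's inequality $t^{1-p}\ell^p\le p\ell+(1-p)t$ gives

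$$T_t\varphi\ge-p\tau-(1-p)t,$$

with equality at the endpoint of any such integral curve of length $t$. So these curves are $\varphi$-calibrated. For small $s,t$, every point near the origin is the time-$t$ point of one of length $t+s$. Any $f$ as in Theorem 1.5 therefore equals $-p\tau-(1-p)t$ near the origin, and (7.1) applies again. ∎

### 7.2 On the necessity of the curvature assumptions

Let

$$G(z):=\int_0^{|z|}\sqrt{1-(1+\lambda)^{-2}}\,d\lambda.$$

This function is $C^1$, with $|G'(z)|\sim\sqrt{2|z|}$ near $0$. Solutions of $\dot z=G'(z)$ can therefore rest at $0$ and leave it at any time.

(1) For the Lipschitz metric $-dt^2+(1+|z|)^2dx^2+dz^2$, the function $t-x-G(z)$ has null gradient. Its gradient lines are null maximizers and satisfy $dz/dt=G'(z)$, so they branch. Hence Theorems 1.2 and 1.3 fail without a curvature assumption.

(2) Let $g=(1+|z|)^{-2}\eta$ on $\mathbb R^n$, where $z$ is a spatial coordinate. This spacetime is globally hyperbolic. For null $X$ we have

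$$\operatorname{Ric}(X,X)=2(n-2)\,(X^z)^2\,\delta_0(z)\ge0,$$

so the null energy condition holds. The function $t-G(z)$ has unit timelike gradient. Its gradient lines are timelike maximizers with $dz/dt=G'(z)$, and they branch. Moreover, the last argument of Section 7.1 applies with $\tau=t-G(z)$, whose differential is only $1/2$-Hölder. Thus (T) cannot be replaced by (N) in Theorem 1.5 or in the last sentence of Corollary 1.4.

## References

[BEE] J. K. Beem, P. E. Ehrlich, K. L. Easley, *Global Lorentzian Geometry*, 2nd ed., Marcel Dekker, 1996.

[B1] P. Bernard, Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds, *Ann. Sci. École Norm. Sup.* 40 (2007).

[B2] P. Bernard, Lasry–Lions regularization and a lemma of Ilmanen, *Rend. Semin. Mat. Univ. Padova* 124 (2010).

[BGMOS] M. Braun, N. Gigli, R. J. McCann, A. Ohanyan, C. Sämann, An elliptic proof of the splitting theorems from Lorentzian geometry, arXiv:2410.12632.

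[BS] M. Braun, M. Sálamo Candal, Comparison theory for Lipschitz spacetimes, arXiv:2603.24195.

[CGHKS] M. Calisti, M. Graf, E. Hafemann, M. Kunzinger, R. Steinbauer, Hawking's singularity theorem for Lipschitz Lorentzian metrics, *Comm. Math. Phys.* 406 (2025).

[CDGH] P. T. Chruściel, E. Delay, G. J. Galloway, R. Howard, Regularity of horizons and the area theorem, *Ann. Henri Poincaré* 2 (2001).

[CG] P. T. Chruściel, J. D. E. Grant, On Lorentzian causality with continuous metrics, *Class. Quantum Grav.* 29 (2012).

[CN] T. H. Colding, A. Naber, Sharp Hölder continuity of tangent cones for spaces with a lower Ricci curvature bound and applications, *Ann. of Math.* 176 (2012).

[D] Q. Deng, Hölder continuity of tangent cones in RCD(K,N) spaces and applications to nonbranching, *Geom. Topol.* 29 (2025).

[Ga] G. J. Galloway, Maximum principles for null hypersurfaces and null splitting theorems, *Ann. Henri Poincaré* 1 (2000).

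[GM] N. Gigli, S. Mosconi, The abstract Lewy–Stampacchia inequality and applications, *J. Math. Pures Appl.* 104 (2015).

[GT] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[Gr] M. Graf, Singularity theorems for $C^1$-Lorentzian metrics, *Comm. Math. Phys.* 378 (2020).

[GL] M. Graf, E. Ling, Maximizers in Lipschitz spacetimes are either timelike or null, *Class. Quantum Grav.* 35 (2018).

[I] T. Ilmanen, The level-set flow on a manifold, *Proc. Sympos. Pure Math.* 54, Part 1 (1993).

[KOSS] M. Kunzinger, A. Ohanyan, B. Schinnerl, R. Steinbauer, The Hawking–Penrose singularity theorem for $C^1$-Lorentzian metrics, *Comm. Math. Phys.* 391 (2022).

[KS] M. Kunzinger, C. Sämann, Lorentzian length spaces, *Ann. Global Anal. Geom.* 54 (2018).

[LLS] C. Lange, A. Lytchak, C. Sämann, Lorentz meets Lipschitz, *Adv. Theor. Math. Phys.* 25 (2021).

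[LL] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986).

[Ma] J. N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems, *Math. Z.* 207 (1991).

[Me] A. Metsch, A Lorentzian Lasry–Lions regularization theorem, arXiv:2606.23976.

[MRS] A. Mondino, V. Ryborz, C. Sämann, Stability of synthetic timelike Ricci bounds under $C^0$-limits and applications to impulsive gravitational waves, arXiv:2605.03172.

[Sä] C. Sämann, Global hyperbolicity for spacetimes with continuous metrics, *Ann. Henri Poincaré* 17 (2016).

[SS] B. Schinnerl, R. Steinbauer, A note on the Gannon–Lee theorem, *Lett. Math. Phys.* 111 (2021), arXiv:2101.04007.

[Su] S. Suhr, Theory of optimal transport for Lorentzian cost functions, *Münster J. Math.* 11 (2018).

[V] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
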